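\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\hh}{\hat{\mathbf h}}
\newcommand{\cL}{\mathcal L}

\title{The global step-size threshold of the method of successive averages for logit stochastic user equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a constant step-size $s$ must be for the method of successive averages (MSA) to reach logit stochastic user equilibrium (SUE) from every feasible flow. Bagchi and Boyles showed that MSA converges at rate $1-s$ near SUE when $s$ is below a threshold set by the Jacobian of the logit mapping. We prove the same rate from every starting flow, together with an error bound that holds at every iteration. For link costs of degree $\beta$, our threshold depends only on $\beta$, the dispersion parameter, and the $\ell_{1/\beta}$ quasi-norm of the equilibrium link delays along a path. The local threshold, by contrast, is governed by their sum. We show that this difference is unavoidable: for every $\beta>1$ and every $s\in(0,1)$, there are networks on which MSA oscillates forever although the eigenvalues at SUE are arbitrarily close to zero. For paths of $\ell$ links with bounded equilibrium delays, the worst-case global threshold has order $\ell^{-\beta}$ up to a logarithm, while the local one has order $\ell^{-1}$. Finally, freezing convex link costs just above their equilibrium flows restores global convergence on about half of the worst-case local range.
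\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to solve a traffic assignment problem is to load the network at the current costs and then move the current flows part of the way toward the result. Under logit route choice, the loading step is a smooth function $\cL$ of the path flows, called the logit mapping, and its fixed point $\hh$ is the stochastic user equilibrium (SUE). The method of successive averages (MSA) is the iteration
\begin{equation}\label{eq:msa}
\mb h^{k+1}=(1-s_k)\,\mb h^k+s_k\,\cL(\mb h^k).
\end{equation}
In this paper, we ask which step-sizes make this iteration converge linearly no matter where it starts.

Our starting point is the analysis of \citet{BB26}. Their Theorem~1 shows that the eigenvalues of the reduced Jacobian of $\cL$ are real and non-positive. Their Theorem~2 concludes that, near $\hh$, a constant step-size $s$ gives convergence at rate $1-s$ whenever
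\begin{equation}\label{eq:sg}
s<s_g:=\frac{2}{2-\lambda_{\min}},
\end{equation}
where $\lambda_{\min}$ is the smallest eigenvalue at $\hh$. This result comes from linearization, so it does not say which starting flows are attracted to $\hh$, or how long the approach takes. In addition, their explicit estimate of $|\lambda_{\min}|$ grows with the largest demand and with the norm of the path cost Jacobian.

Our main result, Theorem~\ref{thm:global}, is a global version of their theorem. Suppose the link costs are polynomials of degree at most $\beta$ with non-negative coefficients, or more generally have elasticity at most $\beta$. Let $\theta$ be the dispersion parameter and $\hat\delta_l$ the congestion delay on link $l$ at SUE. We show that MSA converges at rate $1-s$ from every feasible flow if
\begin{equation}\label{eq:Gamma}
s\le \bar s=\frac{1}{\beta^2+5^\beta\,\Gamma},\qquad
\Gamma:=\beta\theta\max_{\text{paths }i}\Big(\sum_{l\in i}\hat\delta_l^{\,1/\beta}\Big)^{\beta}.
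\end{equation}
After $k$ iterations, the $\ell_1$ error per unit of demand is at most $8\,\bar s^{-1/2}(1-s/10)^k$. Only equilibrium delays enter these bounds, even though a single iteration can overload a small link by an arbitrarily large factor. A second part of the theorem covers all smooth monotone costs, and allows larger steps when upper bounds on the equilibrium link flows are available.

It is natural to hope that the local condition \eqref{eq:sg} is already sufficient, or at least that the quasi-norm in \eqref{eq:Gamma} can be replaced by the total delay on the path. Theorem~\ref{thm:local} shows that the total delay does control the local behavior. Theorem~\ref{thm:wave} shows that it does not control the global behavior. For each $\beta>1$ and each step-size $s<1$, we construct a network in which a wave of congestion circulates forever under MSA, while $\lambda_{\min}$ is as close to zero as we wish. The construction shows that the exponent $1/\beta$ in \eqref{eq:Gamma} is the best possible, and it matches our threshold up to a logarithmic factor.

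Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:back} fixes the model. Section~\ref{sec:spec} treats the spectrum at equilibrium. Section~\ref{sec:global} proves global convergence and derives a step-size rule that needs no knowledge of $\Gamma$. Section~\ref{sec:wave} constructs the oscillating networks, and Section~\ref{sec:conc} lists the questions that remain.

\section{Literature review}\label{sec:lit}

Logit SUE minimizes a strictly convex objective, the sum of the Beckmann function and an entropy term \citep{Fisk80}. \citet{SP82} gave an unconstrained objective in the link flows, and \citet{PS82} proved that MSA converges with diminishing step-sizes. \citet{BGB06} studied constant step-sizes near a fixed point of a smooth mapping. \citet{BB26} specialized this analysis to the logit mapping. They also proposed an adaptive constant step-size and proved that it converges, without a bound on the number of iterations. More recent solvers use Newton or Anderson-type steps with safeguards \citep{LCJ26,YZ26}.

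Global linear convergence for \emph{sufficiently small} steps is known from convex optimization. MSA is the generalized conditional gradient method for Fisk's objective, which is mirror descent on the dual problem \citep{Bach15}. Linear rates follow from smoothness and strong convexity \citep{Gha19}, from an affine invariant growth condition \citep{Pena23}, or from relative smoothness \citep{LFN18}. \citet{CX26} develop the last approach for this method and add backtracking and local acceleration. In each of these results, the rate is set by a supremum of curvature over a region containing all the iterates. Section~\ref{sec:spec} gives an example where the relative smoothness constant is exponential in $\theta$, and the condition number grows with the network, while $\Gamma=\beta\theta$. On small networks the classical constants can be better than ours.

With a constant step-size, \eqref{eq:msa} is also a day-to-day route adjustment model. The stability of such models was studied by \citet{Hor84}, \citet{CC95}, and \citet{Wat99}. It is well known in this literature that a stable equilibrium need not attract every state \citep{BL10}. Theorem~\ref{thm:wave} adds that this happens for separable monotone costs at arbitrarily small step-sizes, and it measures the gap between the two thresholds.

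We use several existing ideas. Our Lyapunov function is a capped version of the Sheffi--Powell objective plus a multiple of the Bregman divergence of the Beckmann function. We split the exponential of a path cost among its links by Jensen's inequality, as in generalized iterative scaling \citep{DR72}. \citet{FRV10} identified elasticity as the quantity that governs convergence of adaptive rerouting to Wardrop equilibrium. \citet{Spi90} advocated limiting the steepness of cost functions on overloaded links.

\section{Background}\label{sec:back}

We use the path-based model of \citet{BB26}. Each origin-destination (OD) pair $r$ has demand $d_r>0$ and a fixed finite set $\mathbb P_r$ of acyclic paths. The total demand is $\bar d=\sum_r d_r$. We write $l\in i$ if link $l$ lies on path $i$, and $\mb D$ for the link-path incidence matrix. We assume that every link lies on some path and that some OD pair has at least two paths. A path flow $\mb h\ge\mb 0$ is feasible if it sums to $d_r$ over each $\mathbb P_r$. Its link flows are $\mb a=\mb D\mb h$.

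Each link cost $\tau_l(a_l)$ is non-decreasing, continuously differentiable on $[0,\infty)$, and twice continuously differentiable on $(0,\infty)$. Path $i$ costs $c_i=\sum_{l\in i}\tau_l(a_l)$. For $\theta>0$, the logit mapping is
\[
\cL(\mb h)_i=d_r\,p_i,\qquad p_i=\frac{e^{-\theta c_i}}{\sum_{i'\in\mathbb P_r}e^{-\theta c_{i'}}}\qquad(i\in\mathbb P_r).
\]
It has a unique fixed point $\hh$ \citep{Fisk80}. Hats denote values at this point, and all $\hat h_i$ and $\hat a_l$ are positive.

\begin{dfn}
The costs have \emph{elasticity at most} $\beta\ge1$ if $\tau_l=t_l+\delta_l$, where $t_l$ is a constant, $\delta_l\ge0$, and $\delta_l(a)/a^\beta$ is non-increasing for $a>0$. We call $\hat\delta_l=\delta_l(\hat a_l)$ the equilibrium delay on link $l$.
\end{dfn}

The last condition is equivalent to $a\tau_l'(a)\le\beta\delta_l(a)$. It holds for polynomials of degree at most $\beta$ with non-negative coefficients, with $t_l$ the free-flow time. By Bureau of Public Roads (BPR) costs of power $\beta$, we mean $\tau_l(a)=t_l+\alpha_la^\beta$ with $t_l,\alpha_l\ge0$. Besides $\Gamma$ from \eqref{eq:Gamma}, we use
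\[
\kappa:=\theta\max_i\sum_{l\in i}\hat a_l\,\tau_l'(\hat a_l).
\]
If the elasticity is at most $\beta$, then $\kappa\le\beta\theta\max_i\sum_{l\in i}\hat\delta_l\le\Gamma$.

\section{Spectral analysis at equilibrium}\label{sec:spec}

We first express the local threshold in terms of $\kappa$. The reduced Jacobian of \citet{BB26} at $\hh$ is $\mb K=\cL'(\hh)=-\mb S\mb J$. Here $\mb J=\mb D^T\operatorname{diag}(\tau_l'(\hat a_l))\mb D$, and $\mb S$ is block-diagonal with blocks $\theta d_r(\operatorname{diag}(\hat{\mb p}_r)-\hat{\mb p}_r\hat{\mb p}_r^T)$. Let $\mathbb E$ be the space of path vectors that sum to zero over each OD pair, with the inner product $\langle\mb v,\mb w\rangle_*=\sum_iv_iw_i/\hat h_i$.

\begin{thm}[Local threshold]\label{thm:local}
The smallest eigenvalue of $\mb K$ satisfies
\begin{equation}\label{eq:ray}
-\lambda_{\min}=\max_{\mb v\in\mathbb E\setminus\{\mb 0\}}\frac{\theta\,\mb v^T\mb J\mb v}{\|\mb v\|_*^2}\le\kappa,
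\end{equation}
so $s_g\ge2/(2+\kappa)$. If MSA with a constant step-size $s\le s_g$, $0<s<1$, converges to $\hh$, then $\|\mb h^k-\hh\|=O((1-s)^k)$.
\end{thm}

\begin{proof}
The range of $\mb K$ lies in $\mathbb E$, so every eigenvector with nonzero eigenvalue lies there too. For $\mb v\in\mathbb E$, the form of $\mb S$ gives $\mb v^T\operatorname{diag}(\hh)^{-1}\mb S=\theta\mb v^T$. Hence $\langle\mb v,\mb K\mb w\rangle_*=-\theta\mb v^T\mb J\mb w$. Thus $\mb K$ is self-adjoint and negative semi-definite on $\mathbb E$, which gives the equality in \eqref{eq:ray}. By the Cauchy--Schwarz inequality, $(\mb D\mb v)_l^2\le\hat a_l\sum_{i\ni l}v_i^2/\hat h_i$. Multiplying by $\theta\tau_l'(\hat a_l)$ and summing over links gives $\theta\mb v^T\mb J\mb v\le\kappa\|\mb v\|_*^2$.

For $s\le s_g$, the eigenvalues of $(1-s)\mb I+s\mb K$ on $\mathbb E$ lie in $[-(1-s),1-s]$. Put $E_k=\|\mb h^k-\hh\|_*$. By Taylor's theorem, $E_{k+1}\le(1-s+CE_k)E_k$ for some $C$ and all large $k$. Since $E_k\to0$, the errors decay geometrically and are summable. So $\prod_k(1+CE_k/(1-s))$ converges, and $E_k/(1-s)^k$ is bounded.
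\end{proof}

The rate $1-s$ is attained whenever link flows do not determine path flows. Indeed, if $\mb v\in\mathbb E$ is small and $\mb D\mb v=\mb 0$, then MSA started at $\hh+\mb v$ produces exactly $\hh+(1-s)^k\mb v$.

As an example, take one OD pair with demand $n$ and $n\ge3$ parallel links with cost $a^\beta$. Then $-\lambda_{\min}=\kappa=\Gamma=\beta\theta$, so \eqref{eq:ray} is tight. The explicit estimate of \citet{BB26} is $n\beta\theta$.

The constants in the known global results are also large here. Along $\mb v=(1,-1,0,\dots,0)$, the curvature of the Beckmann function reaches $\beta n^{\beta-1}$, while that of the entropy term falls to $4/(\theta n)$. So the ratio of smoothness to strong convexity is at least $\beta\theta n^\beta/4$ in every norm. Next, put flow $1/2$ on links 1 and 2 and spread the rest evenly. Then $\mb v$ is an eigenvector of $\cL'(\mb h)$, and its eigenvalue tends to $-\beta\theta\,2^{1-\beta}\exp(\theta(1-2^{-\beta}))$ as $n\to\infty$. A step-size based on the largest curvature over feasible flows is therefore exponentially small in $\theta$. The next section shows that a step-size of order $1/(1+\theta)$ suffices.

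\section{Global convergence of MSA in logit-based SUE}\label{sec:global}

We now state the main result. Section~\ref{sec:lyap} constructs a Lyapunov function, Section~\ref{sec:step} shows that it contracts at every iteration, and Section~\ref{sec:rule} turns the resulting bound into a step-size rule. We exclude the trivial cases $\Gamma=0$ and $\bar\kappa=0$ below, in which all costs are constant.

\begin{thm}[Global linear convergence of MSA]\label{thm:global}
Consider either of the following settings.
\begin{enumerate}
\item[(a)] The costs have elasticity at most $\beta$, and $\bar s=1/(\beta^2+5^\beta\Gamma)$.
\item[(b)] Levels $\bar a_l>\hat a_l$ are given, $\cL$ is evaluated with the frozen costs $\tau_l(\min\{a,\bar a_l\})$, and
\[
\bar s=\frac1{1+\bar\kappa},\qquad \bar\kappa:=\theta\max_i\sum_{l\in i}\bar a_lL_l,\qquad L_l:=\max_{0\le a\le\bar a_l}\tau_l'(a).
\]
\end{enumerate}
Then for every feasible $\mb h^0$, all step-sizes $s_j\in(0,\bar s]$, and every $k\ge0$,
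\begin{equation}\label{eq:main}
\|\mb h^k-\hh\|_1\le\frac{8\bar d}{\sqrt{\bar s}}\prod_{j<k}\Big(1-\frac{s_j}{10}\Big),\qquad
\|\cL(\mb h^k)-\hh\|_1\le\frac{7\bar d}{\sqrt{\bar s}}\prod_{j<k}\Big(1-\frac{s_j}{10}\Big).
\end{equation}
For a constant step-size $s\le\bar s$, moreover, $\|\mb h^k-\hh\|=O((1-s)^k)$ from every feasible $\mb h^0$.
\end{thm}

Part (b) needs no bound on the elasticity. If each $\bar a_l$ is at least the demand that can use link $l$, freezing changes nothing and (b) applies to ordinary MSA. At the other extreme, let the costs be convex and let $\bar a_l$ decrease to $\hat a_l$. Then $\bar s$ tends to $1/(1+\kappa)$, which is more than half of the tight local value $2/(2+\kappa)$.

For a sense of scale, take the standard BPR function, with coefficient $0.15$ and power $4$. Suppose that equilibrium flows are below $1.5$ times capacity, and freeze the costs there. Then $\bar\kappa<3.04\,\theta T$, where $T$ is the longest free-flow path time. If $\theta T\le30$, the step-size $0.01$ is globally convergent on every such network.

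\subsection{A capped Lyapunov function}\label{sec:lyap}

One iteration may send a large demand onto a small link, and this can increase the Fisk and Sheffi--Powell objectives by a very large amount. We therefore use a function that grows only linearly in each link flow. The first step is to measure the flow on each link in units of $\hat a_l$, and its cost in a suitable unit $q_l$.

In setting (b), we take $\beta=1$ and let $\tau_l$ denote the frozen cost. In both settings, we put $M=1/(\beta\bar s)>1$. Links of constant cost contribute nothing to the cost differences below, and we omit them from all sums over links.

\begin{lem}\label{lem:scale}
There are numbers $q_l>0$ and continuous non-decreasing functions $\psi_l\ge0$, with $\psi_l(x)/x^\beta$ non-increasing, such that
\[
\theta\big(\tau_l(x\hat a_l)-\tau_l(\hat a_l)\big)=q_l\gamma_l(x),\qquad\text{where }\gamma_l(x):=\psi_l(x)-\psi_l(1).
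\]
With $M':=M+\max_i\sum_{l\in i}q_l\psi_l(1)$ and $\tilde\gamma_l:=\min\{\gamma_l,M'/q_l\}$, they have the following properties.
\begin{enumerate}
\item[(i)] $\sum_{l\in i}q_l\le M-1$ for every path $i$.
\item[(ii)] $\psi_l(1)\le1$, and $|\gamma_l(x)|\le|x-1|$ whenever $\psi_l(x)\le1$.
\item[(iii)] If $\psi_l(x)>1$, then $\psi_l(1)\le1/5$ and $\tilde\gamma_l(x)\le6x/25$.
\end{enumerate}
\end{lem}

\begin{proof}
Any function with the stated monotonicity properties satisfies
\begin{equation}\label{eq:elas}
|\gamma_l(x)|\le\psi_l(1)\,|x^\beta-1|\qquad(x\ge0).
\end{equation}

\emph{Setting (a).} A link with $\hat\delta_l=0$ has constant cost. For the other links, put
\[
f_l=(\theta\hat\delta_l/M)^{1/\beta},\qquad q_l=5Mf_l,\qquad\psi_l(x)=\theta\delta_l(x\hat a_l)/q_l.
\]
Since $M=\beta+5^\beta\Gamma/\beta$, Bernoulli's inequality gives
\[
\sum_{l\in i}f_l\le\Big(\frac{\Gamma}{\beta M}\Big)^{1/\beta}=\frac15\Big(1-\frac\beta M\Big)^{1/\beta}\le\frac15\Big(1-\frac1M\Big).
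\]
This proves (i), and shows that $\psi_l(1)=f_l^{\beta-1}/5\le5^{-\beta}$.

For $x\le2$, \eqref{eq:elas} gives $|\gamma_l(x)|\le5^{-\beta}\beta2^{\beta-1}|x-1|\le|x-1|$. For $x\ge2$ with $\psi_l(x)\le1$, we have $0\le\gamma_l(x)\le1\le x-1$. This proves (ii).

Finally, $M'\le6M/5$, and $\psi_l(x)>1$ forces $x>1$. In that case
\[
\tilde\gamma_l(x)\le\frac{\min\{(f_lx)^\beta,\,6/5\}}{5f_l}\le\frac{(6/5)f_lx}{5f_l}=\frac{6x}{25},
\]
which proves (iii).

\emph{Setting (b).} A link with $L_l=0$ has constant frozen cost. For the other links, put $\delta_l(a)=\tau_l(a)-\tau_l(\bar a_l)+\bar a_lL_l$. For $a<\bar a_l$ we have $\delta_l(a)\ge aL_l\ge a\delta_l'(a)$, and $\delta_l$ is constant for $a\ge\bar a_l$. So $\delta_l\ge0$ and $\delta_l(a)/a$ is non-increasing. Take $q_l=\theta\bar a_lL_l$ and $\psi_l(x)=\theta\delta_l(x\hat a_l)/q_l\le1$. Then (i) holds because $M-1=\bar\kappa$, (ii) follows from \eqref{eq:elas}, and (iii) is vacuous.
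\end{proof}

Let $\chi(z)=1-e^{-z}$. For each link, define
\[
\bar\psi_l=\min\{\psi_l,1\},\qquad
\varphi_l(x)=\chi\big(\bar\psi_l(x)-\psi_l(1)\big),\qquad
\omega_l(x)=x\varphi_l(x)+(\beta-1)\int_1^x\varphi_l.
\]
The function $\varphi_l$ is non-decreasing, vanishes at $x=1$, and takes values in $[1-e,1)$. For a feasible flow $\mb h$, define
\[
x_l=\frac{a_l}{\hat a_l},\qquad u_i=\theta(c_i-\hat c_i)=\sum_{l\in i}q_l\gamma_l(x_l),\qquad
\sigma_r(\mb u)=-\ln\sum_{i\in\mathbb P_r}\hat p_ie^{-u_i}.
\]
Thus $\sigma_r/\theta$ is the excess of the expected perceived cost of OD pair $r$ over its equilibrium value. The function $\sigma_r$ is concave, $\sigma_r(\mb 0)=0$, and $p_i=\hat p_ie^{\sigma_r-u_i}$. We cap it by setting $\bar\sigma_r=\min\{\sigma_r,M-1\}$. The Lyapunov function is
\begin{equation}\label{eq:V}
V=\sum_l\hat a_lq_l\,\omega_l(x_l)-\sum_rd_r\bar\sigma_r.
\end{equation}
We will compare it with two auxiliary quantities,
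\[
A=\sum_l\hat a_lq_l\,\tilde\gamma_l(x_l)-\sum_rd_r\bar\sigma_r,\qquad
B=\sum_l\hat a_lq_l\,(x_l-1)\varphi_l(x_l)\ge0.
\]
The next lemma shows that, despite the caps, $A$ controls the distance from the target flow to SUE.

\begin{lem}\label{lem:dist}
For every feasible $\mb h$, we have $\|\cL(\mb h)-\hh\|_1^2\le16\,\bar d\,A$.
\end{lem}

\begin{proof}
If $\tilde\gamma_l(x_l)=\gamma_l(x_l)$ on every link of path $i$, then $\sum_{l\in i}q_l\tilde\gamma_l(x_l)=u_i$. Otherwise one term of this sum equals $M'$, and every other term is at least $-q_l\psi_l(1)$, so the sum is at least $M$. Put $w_i=u_i-\bar\sigma_r$. Since $M-\bar\sigma_r\ge1$, we obtain
\[
A\ge\sum_rd_r\sum_{i\in\mathbb P_r}\hat p_i\min\{w_i,1\}.
\]

Fix $r$. Let $T_0=1-e^{\bar\sigma_r-\sigma_r}\in[0,1)$, so that $\hat p_ie^{-w_i}=(1-T_0)p_i$. Let $\zeta_i=(e^{-w_i}-1)_+$ and
\[
T_1=\sum_i\hat p_i\zeta_i=\sum_i\big((1-T_0)p_i-\hat p_i\big)_+\le1-T_0.
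\]
We have $\min\{w_i,1\}\ge\chi(w_i)+\zeta_i-\ln(1+\zeta_i)$, with equality when $w_i\le0$. Also $\sum_i\hat p_i\chi(w_i)=T_0$. By Jensen's inequality,
\[
\sum_i\hat p_i\min\{w_i,1\}\ge T_0+T_1-\ln(1+T_1)\ge T_0+\frac{T_1^2}4\ge\frac{(T_0+T_1)^2}4.
\]
On the other hand, $\frac12\|\mb p_r-\hat{\mb p}_r\|_1=\sum_i(p_i-\hat p_i)_+\le T_0+T_1$. Hence $16A\ge\sum_rd_r\|\mb p_r-\hat{\mb p}_r\|_1^2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Heavily overloaded links will produce an error term. We set $\eta_l(x)=x/5$ if $\psi_l(x)>1$, and $\eta_l(x)=0$ otherwise.

\begin{lem}\label{lem:static}
For every link and every $x\ge0$,
\begin{equation}\label{eq:slack}
x\varphi_l(x)-\tilde\gamma_l(x)-\eta_l(x)\ge\tfrac15(x-1)\varphi_l(x)\ge0.
\end{equation}
Moreover, every feasible flow satisfies $A\le V\le A+\beta B$ and $V\le3\bar d/\bar s$.
\end{lem}

\begin{proof}
We drop the index $l$. If $\psi(x)>1$, then Lemma~\ref{lem:scale}(iii) gives $\varphi(x)\ge1-e^{-4/5}>11/20$. It also gives $\tilde\gamma(x)+\eta(x)\le11x/25\le\frac45x\varphi(x)$, and \eqref{eq:slack} follows.

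Now let $\psi(x)\le1$. Then $|\gamma|\le1$ and $\varphi=\chi(\gamma)$. Also $\tilde\gamma=\gamma$, because $M'/q>1$. We claim that $\gamma-\chi(\gamma)\le\frac45\gamma\chi(\gamma)$. For $0\le\gamma\le1$, this follows from $\gamma-\chi(\gamma)\le\gamma^2/2$ and $\chi(\gamma)\ge(1-e^{-1})\gamma\ge5\gamma/8$. For $\gamma<0$, comparing power series gives the claim with $\frac12$ in place of $\frac45$. The numbers $\gamma$, $\varphi$, and $x-1$ have the same sign, so Lemma~\ref{lem:scale}(ii) gives $\gamma\chi(\gamma)\le(x-1)\varphi$. Therefore
\[
x\varphi-\gamma=(x-1)\varphi-(\gamma-\chi(\gamma))\ge\tfrac15(x-1)\varphi.
\]

Next, $0\le\int_1^x\varphi\le(x-1)\varphi(x)$ and $\varphi\le\min\{\gamma,1\}\le\tilde\gamma$. With \eqref{eq:slack}, these give $0\le\omega-\tilde\gamma\le\beta(x-1)\varphi$. Hence $A\le V\le A+\beta B$.

For the last bound, note that $\omega(x)\le\beta x+2(\beta-1)$. By Lemma~\ref{lem:scale}(i), both $\sum_l\hat a_lq_lx_l=\sum_ih_i\sum_{l\in i}q_l$ and $\sum_l\hat a_lq_l$ are at most $(M-1)\bar d$. Also $u_i\ge-(M-1)$, so $-\bar\sigma_r\le M-1$. Thus $V\le(3\beta-1)(M-1)\bar d\le3\bar d/\bar s$.
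\end{proof}

\subsection{Convergence analysis}\label{sec:step}

Consider one MSA iteration with step-size $s\le\bar s$, and mark the new values with a plus sign. Let $y_l=(\mb D\cL(\mb h))_l/\hat a_l$ be the scaled target flow, so that $x_l^+=(1-s)x_l+sy_l$. Put $\mu=\beta s\le1/M$, and define $z_l$ by
\begin{equation}\label{eq:z}
\gamma_l(x_l^+)=(1-\mu)\gamma_l(x_l)+\mu z_l.
\end{equation}
The next two lemmas estimate the OD part and the link part of $V$. Each estimate contains $y_l\chi(z_l)$, a term on which we have no useful bound. It cancels when the two estimates are combined.

\begin{lem}\label{lem:od}
We have
\[
\sum_rd_r\bar\sigma_r^+\ge(1-\mu)\sum_rd_r\bar\sigma_r+\mu\sum_l\hat a_lq_l\,y_l\chi(z_l).
\]
\end{lem}

\begin{proof}
By \eqref{eq:z}, $\mb u^+=(1-\mu)(\mb u+\mb v)$, where $v_i=\sum_{l\in i}\frac{\mu q_l}{1-\mu}z_l$. The weights in this sum total at most $\mu(M-1)/(1-\mu)\le1$. Since $\chi$ is concave and $\chi(0)=0$, it follows that $\chi(v_i)\ge\sum_{l\in i}\frac{\mu q_l}{1-\mu}\chi(z_l)$. Using the concavity of $\sigma_r$, and then $-\ln t\ge1-t$, we get
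\begin{align*}
\sigma_r(\mb u^+)&\ge(1-\mu)\sigma_r(\mb u+\mb v)=(1-\mu)\Big(\sigma_r(\mb u)-\ln\sum_{i\in\mathbb P_r}p_ie^{-v_i}\Big)\\
&\ge(1-\mu)\Big(\bar\sigma_r+\sum_{i\in\mathbb P_r}p_i\chi(v_i)\Big)
\ge(1-\mu)\bar\sigma_r+\mu\sum_{i\in\mathbb P_r}p_i\sum_{l\in i}q_l\chi(z_l).
\end{align*}
The last expression is at most $M-1$, by Lemma~\ref{lem:scale}(i) and $\chi<1$. It is therefore also a lower bound for the capped value $\bar\sigma_r^+$. Multiplying by $d_r$ and summing over $r$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:link}
For every link,
\[
\omega_l(x_l^+)-\omega_l(x_l)\le\mu\big(y_l\chi(z_l)-x_l\varphi_l(x_l)+\eta_l(x_l)\big).
\]
\end{lem}

\begin{proof}
We drop the index $l$, and write $\varphi=\varphi(x)$, $\varphi^+=\varphi(x^+)$, and $\rho=(1-\mu)/\mu$. By monotonicity, $\int_x^{x^+}\varphi(\cdot)\le s(y-x)\varphi^+$, whichever of $x$ and $x^+$ is larger. Hence
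\[
\omega(x^+)-\omega(x)\le x(\varphi^+-\varphi)+\mu(y-x)\varphi^+=\mu\big(\rho x(\varphi^+-\varphi)+y\varphi^+-x\varphi\big).
\]
So it suffices to prove
\begin{equation}\label{eq:key}
\rho x(\varphi^+-\varphi)\le y\big(\chi(z)-\varphi^+\big)+\eta(x).
\end{equation}
Note that $z=\gamma(x^+)+\rho(\gamma(x^+)-\gamma(x))$. If $x=0$, then $\chi(z)\ge\chi(\gamma(x^+))\ge\varphi^+$, and \eqref{eq:key} holds. So let $x>0$ and put $t=y/x$. When $t<1$, the elasticity bound and Bernoulli's inequality give
\begin{equation}\label{eq:down}
\psi(x^+)\ge\big(1-s(1-t)\big)^\beta\psi(x)\ge\big(1-\mu(1-t)\big)\psi(x).
\end{equation}

\emph{Case 1: $t\ge1$ or $\psi(x)\le1$.} Put $\Delta=\bar\psi(x^+)-\bar\psi(x)$ and $b=\bar\psi(x^+)-\psi(1)$. Then $z\ge b+\rho\Delta$. For $t\ge1$, this holds because $\gamma(x^+)\ge b$ and $\gamma(x^+)-\gamma(x)\ge\Delta$. For $t<1$, it is an equality. Therefore
\[
\varphi^+-\varphi=e^{-b}(e^\Delta-1),\qquad\chi(z)-\varphi^+\ge e^{-b}\chi(\rho\Delta),
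\]
and it is enough to show that $\rho(e^\Delta-1)\le t\chi(\rho\Delta)$.

Define $t_*=1+(e^\Delta-1)/\mu=e^\Delta+\rho(e^\Delta-1)$. Suppose first that $t\ge1$. Since $\bar\psi(x)/x^\beta$ is non-increasing, $\bar\psi(x)\ge(x/x^+)^\beta\bar\psi(x^+)\ge e^{-\mu(t-1)}\bar\psi(x^+)$. As $\bar\psi\le1$, this gives
\[
0\le\Delta\le1-e^{-\mu(t-1)}\le\ln\big(1+\mu(t-1)\big),
\]
so $t\ge t_*$. Suppose instead that $t<1$. Then \eqref{eq:down} and $\psi(x)\le1$ give $0\ge e^\Delta-1\ge\Delta\ge\mu(t-1)$, so $t\le t_*$. In both situations $t\chi(\rho\Delta)\ge t_*\chi(\rho\Delta)$. Finally,
\[
t_*\chi(\rho\Delta)-\rho(e^\Delta-1)=e^{(1-\rho)\Delta}\Big(e^{\rho\Delta}-1-\rho(1-e^{-\Delta})\Big)\ge0,
\]
because $e^{\rho\Delta}-1\ge\rho\Delta\ge\rho(1-e^{-\Delta})$.

\emph{Case 2: $t<1$ and $\psi(x)>1$.} The left side of \eqref{eq:key} is non-positive. By \eqref{eq:z} and \eqref{eq:down}, $z\ge t\psi(x)-\psi(1)\ge t-\psi(1)$. Also $\varphi^+\le1-e^{\psi(1)-1}$ and $\psi(1)\le1/5$. By convexity of $e^{-t}$,
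\[
y\big(\varphi^+-\chi(z)\big)\le x\,e^{1/5}\,t\,(e^{-t}-e^{-1})\le x\,e^{1/5}(1-e^{-1})\,t(1-t)\le\frac x5=\eta(x),
\]
where we used $e^{1/5}(1-e^{-1})<4/5$. This proves \eqref{eq:key}.
\end{proof}

These estimates combine to give the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Multiply the inequality of Lemma~\ref{lem:link} by $\hat a_lq_l$, sum over links, and subtract the inequality of Lemma~\ref{lem:od}. Then apply \eqref{eq:slack}:
\[
V^+-V\le-\mu\Big(\sum_l\hat a_lq_l\big(x_l\varphi_l(x_l)-\eta_l(x_l)\big)-\sum_rd_r\bar\sigma_r\Big)\le-\mu\Big(A+\frac B5\Big).
\]
We have $A\ge0$ by Lemma~\ref{lem:dist}, and $\mu=\beta s\ge s$. So Lemma~\ref{lem:static} gives $\mu(A+B/5)\ge s(A+\beta B)/5\ge sV/5$. Thus
\[
V^+\le(1-s/5)V\le(1-s/10)^2V.
\]

Let $Q_k=\bar d\,\bar s^{-1/2}\prod_{j<k}(1-s_j/10)$. By Lemmas~\ref{lem:dist} and~\ref{lem:static}, $\|\cL(\mb h^k)-\hh\|_1^2\le48Q_k^2$, which gives the second bound in \eqref{eq:main}. The first bound follows by induction. It holds for $k=0$ because $\|\mb h^0-\hh\|_1\le2\bar d$. If it holds for $k$, then
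\[
\|\mb h^{k+1}-\hh\|_1\le8(1-s_k)Q_k+7s_kQ_k=(8-s_k)Q_k\le8Q_{k+1}.
\]

In both settings $\bar s<1$ and $\bar s\le1/(1+\kappa)\le s_g$. In setting (b), the frozen mapping agrees with the original one near $\hh$. So Theorem~\ref{thm:local} gives the rate $O((1-s)^k)$ for a constant step-size.
\end{proof}

\subsection{A step-size rule}\label{sec:rule}

The value of $\bar s$ in setting (a) depends on the equilibrium. However, when $s\le\bar s$, the bounds \eqref{eq:main} remain true with $s$ in place of $\bar s$, and then they involve no unknown constant. A violation therefore proves that $s>\bar s$. Algorithm~\ref{alg:halve} halves the step-size only when this happens, so it keeps a larger step-size for as long as that step-size passes the test.

\begin{algorithm}[h]
\caption{MSA with step-size halving}\label{alg:halve}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Choose any feasible $\mb h^0$. Set $s\gets1/2$ and $j\gets0$.
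\For{$k=0,1,2,\dots$}
\State $g_k\gets\|\cL(\mb h^k)-\mb h^k\|_1/\bar d$
\If{$g_k>15\,s^{-1/2}e^{-sj/10}$}
\State $s\gets s/2$ and $j\gets0$
\EndIf
\State $\mb h^{k+1}\gets(1-s)\mb h^k+s\cL(\mb h^k)$ and $j\gets j+1$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{cor}\label{cor:rule}
In either setting of Theorem~\ref{thm:global}, the step-size of Algorithm~\ref{alg:halve} always exceeds $\bar s/2$, and the iterates converge linearly to $\hh$. For $\varepsilon\in(0,1)$, we have $g_k\le\varepsilon$ for some $k\le(44/\bar s)\ln\big(22/(\varepsilon\sqrt{\bar s})\big)$.
\end{cor}

\begin{proof}
Once $s\le\bar s$, apply \eqref{eq:main} from the iterate at which $s$ was set. This shows that the test never triggers again, so $s>\bar s/2$ throughout. After the last halving, $\|\mb h^{k+1}-\mb h^k\|_1=s\bar d\,g_k$ decays geometrically. Hence the iterates converge linearly to a fixed point, which must be $\hh$.

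While $g_k>\varepsilon$, a given value of $s$ is used at most
\[
\Big\lceil\frac{10}s\ln\frac{15}{\varepsilon\sqrt s}\Big\rceil\le\frac{11}s\ln\frac{22}{\varepsilon\sqrt{\bar s}}
\]
times. The reciprocals of the values of $s$ sum to at most $4/\bar s$.
\end{proof}

\section{Sharpness of the global threshold}\label{sec:wave}

For BPR costs and paths of $\ell$ links, $\Gamma$ can be as large as $\ell^{\beta-1}\kappa$. We now show that this factor reflects the actual behavior of MSA. Travelers who leave one congested link can overload all $\ell$ links of a detour in a single iteration. Each of those links then sheds its own traffic. When $\beta>1$ and $\ell$ is large, this process can sustain itself.

\begin{thm}[Persistent oscillation]\label{thm:wave}
For each $\beta>1$ there is a constant $C_\beta\ge1$ with the following property. Let $s\in(0,1)$, and let $\ell$ be an integer with $\ell^{\beta-1}\ge4e^\beta$ and $(1-s)\ell\ge3$. Then there is a network with BPR costs of power $\beta$, and at most $\ell$ flow-dependent links on each path, such that
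\begin{equation}\label{eq:small}
\theta\hat\delta_l\le\frac{C_\beta\ln(\ell/s)}{s\,\ell^\beta}\quad\text{for every link }l,
\end{equation}
and MSA with constant step-size $s$ fails to converge from a nonempty, relatively open set of feasible flows.
\end{thm}

\begin{proof}
By rescaling costs, we may take $\theta=1$. Define
\[
m=\lfloor1/s\rfloor,\qquad\xi=\frac1{4\beta(2e)^\beta(m+1)},\qquad
\Lambda=2\ln\frac{\ell(m+1)^2}{\xi},\qquad\alpha=2(m+1)\Lambda\Big(\frac e\ell\Big)^\beta.
\]

\emph{The network.} There are $N\ge m+2$ disjoint corridors, indexed by $j$ modulo $N$. Each consists of $\ell$ links in series, with cost $\alpha a^\beta$ on each link. The two ends of every corridor link form an OD pair with unit demand. An OD pair in corridor $j$ has $m+1$ paths. Its direct path is its own link. For $1\le i\le m$, its detour $i$ traverses the whole of corridor $j+i$, using connectors of total constant cost $i\Lambda$.

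\emph{An all-or-nothing wave.} At iteration $k$, we say that corridor $j$ has age $\nu=(k-j)\bmod N$. Define target flows by
\[
b_\nu=0\quad(0\le\nu<m),\qquad b_\nu=1\quad(m\le\nu\le N-2),\qquad b_{N-1}=1+\ell m.
\]
Extend them periodically, and let $w_\nu=s\sum_{j\ge0}(1-s)^jb_{\nu-1-j}$. Then $w$ is $N$-periodic, $0\le w_\nu\le1+\ell m$, and $w_{\nu+1}=(1-s)w_\nu+sb_\nu$.

We have $w_0\ge s\ell m$, and $w_\nu=(1-s)^\nu w_0$ for $0\le\nu\le m$. The function $s(1-s)^{m-1}$ increases on $[0,1/m]$, and $s>1/(m+1)$. Hence $sm(1-s)^{m-1}\ge(m/(m+1))^m>1/e$. It follows that
\[
w_{m-1}\ge\ell/e,\qquad w_m\ge(1-s)\ell/e>1.
\]
For $m\le\nu\le N-1$, we have $w_\nu-1=(1-s)^{\nu-m}(w_m-1)$. So $w_0>w_1>\dots>w_{N-1}>1$, and we can fix $N$ so large that $w_{N-1}^\beta\le2$. Since $1/2<sm\le1$ and $\ell\ge3$, we then have $w_0\le\ell+2$ and $w_0-w_{N-1}\ge1/2$.

Suppose every link of age $\nu$ carries flow $w_\nu$. We claim that each OD pair has one path that is cheaper than all its other paths by at least $\Lambda$.
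\begin{itemize}
\item If its age is $\nu\ge m$, all its detours use younger corridors, which carry more flow. So the direct path has this property.
\item If its age is $\nu<m$, then detour $\nu+1$ uses the corridor of age $N-1$, which carries the least flow. Longer detours cost at least $\Lambda$ more. Detour $\nu+1$ itself costs at most $m\Lambda+2\ell\alpha$. The direct path and the shorter detours contain a link of age below $m$, so they cost at least $\alpha(\ell/e)^\beta\ge(m+1)\Lambda+2\ell\alpha$. Here we used the definition of $\alpha$ and $\ell^{\beta-1}\ge4e^\beta$.
\end{itemize}
Let $\mb f^k$, for any integer $k$, assign all demand to these preferred paths. It puts flow exactly $b_\nu$ on each link of age $\nu$. Hence the feasible flow $s\sum_{j\ge0}(1-s)^j\mb f^{-1-j}$ has the link flows $w_\nu$ of iteration $0$.

\emph{The logit iteration follows the wave.} Suppose that at iteration $k$ every link of age $\nu$ has flow within $\xi$ of $w_\nu$. These flows are at most $\ell+3\le2\ell$. So each path cost differs from its value above by at most $\ell\alpha\beta(2\ell)^{\beta-1}\xi=\Lambda/4$. The preferred paths remain cheapest by $\Lambda/2$, and each OD pair sends at most $me^{-\Lambda/2}$ elsewhere. Each corridor link can be used by $1+\ell m$ OD pairs. Its target flow therefore differs from $b_\nu$ by at most
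\begin{equation}\label{eq:budget}
(1+\ell m)me^{-\Lambda/2}\le\big(\ell(m+1)^2-\ell-1\big)e^{-\Lambda/2}=\xi-(\ell+1)e^{-\Lambda/2}.
\end{equation}
After averaging, its flow is within $\xi$ of $w_{\nu+1}$. By induction, MSA stays within $\xi$ of the wave forever, provided it starts there. This covers a relatively open set of feasible flows. Since $w_0-w_{N-1}\ge1/2>2\xi$, none of these sequences converges.

\emph{The equilibrium.} If every corridor link carries flow $1$, then each direct path is cheapest by at least $\Lambda$. Consider the feasible flows whose corridor link flows are all within $\xi$ of $1$. They form a nonempty compact convex set, and the estimate just given shows that $\cL$ maps this set into itself. By Brouwer's theorem and uniqueness, it contains $\hh$. Hence
\[
\hat\delta_l\le\alpha(1+\xi)^\beta\le2\alpha\le\frac{8e^\beta\Lambda}{s\,\ell^\beta}.
\]
Finally, $\Lambda$ is at most $\ln(\ell/s)$ times a constant depending only on $\beta$, which gives \eqref{eq:small}.
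\end{proof}

Fix $s$ and let $\ell\to\infty$ in Theorem~\ref{thm:wave}. Then $\kappa\to0$, so $\lambda_{\min}\to0$ and $s_g\to1$ by Theorem~\ref{thm:local}. Thus no positive bound on $|\lambda_{\min}|$ can guarantee global convergence at any given step-size. Similarly, for every $p>1/\beta$, the quantity $\theta\max_i(\sum_{l\in i}\hat\delta_l^{\,p})^{1/p}$ tends to zero. So the exponent $1/\beta$ in \eqref{eq:Gamma} cannot be increased, whatever the constants.

Starting from the logit loading at free-flow costs gives no protection. To see this, add a gate link with cost $2\Lambda(a/G)^\beta$, and an OD pair with demand $G$ whose only path is the gate. For each corridor, of age $\nu$ at iteration $0$, add an OD pair with demand $w_\nu-1\le\ell+1$ and two paths. One path passes through the gate and then that corridor. The other is a bypass of constant cost $\Lambda$. At free flow the gate path is preferred by $\Lambda$, so the initial loading is within $\xi$ of the wave. At every feasible flow the bypass is preferred by at least $\Lambda$. The slack in \eqref{eq:budget} absorbs the remaining flow, so the wave persists and the bound on the corridor delays is unchanged. The equilibrium delay on the gate tends to $2\Lambda$ as $G\to\infty$. Vectors in $\mathbb E$ vanish on the path carrying the demand $G$, so the gate adds only $O(1/G)$ to the quotient in \eqref{eq:ray}.

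We can now compare the two thresholds over a class of networks.

\begin{cor}[Worst-case thresholds]\label{cor:gap}
Fix $\beta>1$. For $R\ge1$, consider all networks with BPR costs of power $\beta$, at most $\ell$ flow-dependent links on each path, and $\theta\hat\delta_l\le R$ on each link. The smallest value of $s_g$ in this class is $2/(2+\beta R\ell)$. Let $s^\star$ be the supremum of the numbers $s'\le1$ such that every constant step-size below $s'$ converges from every feasible flow on every network in the class. There are positive constants $c$, $C$, and $\ell_0$, depending only on $\beta$, such that for $\ell\ge\ell_0$,
\[
\frac{c}{R\,\ell^\beta}\le s^\star\le\frac{C\ln(R\ell)}{R\,\ell^\beta}.
\]
\end{cor}

\begin{proof}
In this class $\kappa\le\beta R\ell$. By \eqref{eq:ray}, $-\lambda_{\min}=\beta R\ell$ for one OD pair with two disjoint paths of $\ell$ identical links with $\theta\hat\delta_l=R$. This proves the first claim.

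The lower bound on $s^\star$ follows from Theorem~\ref{thm:global}(a), since $\Gamma\le\beta R\ell^\beta$. For the upper bound, take $s=(\beta+1)C_\beta\ln(R\ell)/(R\ell^\beta)$. For large $\ell$, uniformly in $R\ge1$, we have $s\le1/2$ and Theorem~\ref{thm:wave} applies. Since $\ell/s\le(R\ell)^{\beta+1}$, the right side of \eqref{eq:small} is at most $R$. So the oscillating network belongs to the class.
\end{proof}

\section{Conclusion}\label{sec:conc}

We showed that the rate $1-s$, which \citet{BB26} established near SUE, holds from every feasible flow under a condition involving only the equilibrium delays along each path. The local threshold depends on the sum of these delays, and the global threshold on their $\ell_{1/\beta}$ quasi-norm. The two agree up to a constant for affine costs. For higher powers they differ by a factor of about $\ell^{\beta-1}$ in the worst case. Freezing the costs near their equilibrium flows removes this factor, and Algorithm~\ref{alg:halve} finds a safe step-size without prior information.

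Several questions remain. First, the bounds in Corollary~\ref{cor:gap} differ by a logarithm, and we do not know which is correct. Second, we have not optimized the constants. The factor $5^\beta$ makes Theorem~\ref{thm:global}(a) numerically conservative for $\beta=4$, and part (b) may hold for step-sizes up to twice as large. Finally, our results are analytical. We have not tested frozen costs or Algorithm~\ref{alg:halve} on benchmark networks, and we do not know how often real networks support oscillations like those of Section~\ref{sec:wave}.

\appendix

\section{The thresholds on the Braess network}\label{app:braess}

We evaluate our bounds on the example in the appendix of \citet{BB26}. It has one OD pair with demand $6$, $\theta=1$, and path costs $a_1+5$, $a_2+5$, and $a_1+a_2$. Here $a_1=h_1+h_3$ and $a_2=h_2+h_3$ are the flows on the two flow-dependent links. The equilibrium is $\hh\approx(1.583,\,1.583,\,2.835)$, so $\hat a_1=\hat a_2\approx4.417$. With $\beta=1$, we get $\kappa=\Gamma\approx8.83$.

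The eigenvectors of $\mb K$ in $\mathbb E$ are $(1,-1,0)$ and $(1,1,-2)$, with eigenvalues approximately $-1.58$ and $-0.75$. Thus $s_g\approx0.56$. The explicit condition of \citet{BB26} guarantees local convergence for $s<0.1$, and Theorem~\ref{thm:local} guarantees it for $s\le0.18$.

Theorem~\ref{thm:global}(a) gives global convergence for $s\le0.022$. Part (b) with $\bar a_1=\bar a_2=6$ leaves MSA unchanged and gives global convergence for $s\le1/13$. In this network, zero is not an eigenvalue of $\mb K$ on $\mathbb E$. For these step-sizes the asymptotic rate is therefore about $1-1.75s$, which is faster than the general bound $1-s$.

\end{document}
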